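\documentclass[10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}

\def\N{{\mathcal N}}
\def\Ex{{\mathbb E}}
\def\pp{{\mathbf p}}

\title{Simultaneous violation of Ingleton inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimal set of Ingleton inequalities on $n$ variables has about $6^n/4$ members, indexed by four disjoint groups of variables and a conditioning set. This paper asks how many of them one polymatroid can violate. If the variables join the four groups independently with positive probabilities $a,b,c,d$, then the supremum of the probability of violation, over all $n$ and all polymatroids, is $\min(ab,cd)/\max(a,b,c,d)^2$ up to absolute constant factors. The largest violated fraction of the minimal set tends to a limit between $1/145$ and $47/294$, which is below the classical bound $1/6$. Without grouping or conditioning that bound is attained: for every $n$ there are $n$ random variables of which any four violate an Ingleton inequality. Nevertheless, the elements of any polymatroid on at least $4^{m(m+2)}$ elements can be merged into $m$ nonempty groups so that the result is exactly a non-negative combination of linear rank functions.
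\end{abstract}

\section{Introduction}

A linear network code assigns a subspace to each source and each link. The dimensions of sums of these subspaces obey Ingleton's inequality~\cite{Ingleton}, while joint entropies need not. Adding the inequality to the linear programming (LP) bound~\cite{Yeung} gives the Ingleton-LP bound for linear codes~\cite{ChanGrant}.

The inequality can be applied to any four sets of variables. Guill\'e, Chan and Grant~\cite{GCG} determined which instances are needed. Besides the elemental basic inequalities, their minimal set $\Delta$ contains six inequalities for every choice of four disjoint nonempty groups and a conditioning set. Minimality means that each member can fail while all the others hold.

We ask the opposite question: how many members of $\Delta$ can fail together, at a single polymatroid? The answer measures how much of $\Delta$ the basic inequalities already enforce.

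Mat\'u\v{s} and Studen\'y~\cite{MS} showed that a polymatroid on four elements violates at most one of its six Ingleton inequalities. Hence at most one sixth of $\Delta$ can fail, and we know of no better earlier bound. Later work concerns the size of one violation~\cite{DFZ11,MC,Chang}, the finite groups that produce one~\cite{MTH}, and the number of matroids that have none~\cite{NvdP}.

The answer turns out to depend on the grouping. For the original inequalities, on four single variables without conditioning, one sixth is attained for every $n\ge4$, even by random variables (Theorem~\ref{thm:original}). Our main result, Theorem~\ref{thm:main}, treats groups formed by independent random choices, and finds the largest probability of violation within a constant factor. That probability is small whenever the four groups have very different expected sizes. For the unweighted count over $\Delta$, Theorem~\ref{thm:uniform} shows that the limiting fraction is positive and strictly below one sixth. We do not determine its exact value.

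The effect of unequal groups is not special to Ingleton's inequality. On five or more variables there are further linear rank inequalities~\cite{DFZ09,Kinser}. Theorem~\ref{thm:linear} shows that, after a sufficiently unequal random merging into $m$ groups, any polymatroid satisfies all of them at once with high probability. Section~\ref{sec:two} fixes notation, Section~\ref{sec:three} gives the results, and Sections~\ref{sec:main} and~\ref{sec:uniform} contain the two longer proofs.

\section{Polymatroids and Ingleton Terms}\label{sec:two}

Let $\N=\{1,\dots,n\}$. We write $ST$ for $S\cup T$ and $i$ for $\{i\}$. For a set function $h$, put
\[
I_h(S;T|E)\triangleq h(SE)+h(TE)-h(E)-h(STE).
\]
A \emph{polymatroid} is a non-decreasing function $h:2^{\N}\to\mathbb R$ with $h(\emptyset)=0$ for which all these expressions are non-negative. It is enough to check them when $S$ and $T$ are distinct single elements outside $E$~\cite{Yeung}.

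A polymatroid is \emph{entropic} if $h(S)=H(X_i:i\in S)$ for some random variables with finite alphabets. Sums of entropic functions are entropic, as one sees by taking independent families. We call $h$ \emph{linear} if it is a non-negative combination of functions $S\mapsto\dim\sum_{i\in S}V_i$, where the $V_i$ are subspaces of a finite-dimensional vector space.

\begin{definition}[Ingleton term]
For disjoint sets $A,B,C,D,E\subseteq\N$, the term $J(h;A,B,C,D|E)$ is
\begin{align*}
&h(ABE)+h(ACE)+h(ADE)+h(BCE)\\
&\quad+h(BDE)-h(AE)-h(BE)-h(CDE)\\
&\quad-h(ABCE)-h(ABDE).
\end{align*}
We omit $E$ when it is empty. The corresponding Ingleton inequality is \emph{violated} if the term is negative.
\end{definition}

The term is symmetric in $A,B$ and in $C,D$, so four groups and a conditioning set give six inequalities. Linear polymatroids violate none of them~\cite{Ingleton}. By~\cite{GCG}, $\Delta$ consists of the elemental basic inequalities and the inequalities with $A,B,C,D$ nonempty. The latter are distinct up to the two symmetries, and $|\Delta|=(1+o(1))6^n/4$.

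\begin{definition}[Violation probability]
Let $\pp=(a,b,c,d,e,f)$ be a probability vector with $a,b,c,d>0$. Independently, put each element of $\N$ into $A$, $B$, $C$, $D$, $E$ or none of them, with these six probabilities. Then $\nu(\pp)$ is the supremum of
\[
\Pr[\,J(h;A,B,C,D|E)<0\,]
\]
over all $n$ and all polymatroids $h$ on $\N$. The supremum over entropic $h$ is denoted by $\nu^*(\pp)$.
\end{definition}

We will use one correlation inequality~\cite{Harris}.

\begin{lemma}[Harris]\label{lem:harris}
Let a random subset of a finite set contain the elements independently. If two events are both increasing or both decreasing in the subset, then the probability of their intersection is at least the product of their probabilities. If one is increasing and the other decreasing, then it is at most that product.
\end{lemma}

\section{Ingleton Violations:\\Properties and Their Number}\label{sec:three}

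We begin with four properties that hold for every polymatroid $h$. In the identities below, which go back to~\cite{MS}, $J$ stands for $J(h;A,B,C,D|E)$ and every information term is also conditioned on $E$. Each is checked by expansion.
\begin{align}
J&=I_h(A;B|C)+I_h(A;B|D)\nonumber\\
 &\qquad+I_h(C;D)-I_h(A;B)\label{eq:one}\\
 &=I_h(A;C|B)+I_h(A;B|D)\nonumber\\
 &\qquad+I_h(C;D)-I_h(A;C)\label{eq:two}\\
 &=I_h(C;D|A)+I_h(C;D|B)\nonumber\\
 &\qquad+I_h(A;B|CD)-I_h(C;D|AB)\label{eq:three}\\
 &=I_h(A;C|B)+I_h(C;D|A)\nonumber\\
 &\qquad+I_h(A;B|CD)-I_h(A;C|BD).\label{eq:four}
\end{align}

\begin{property}[Empty groups~\cite{GCG}]\label{prop:empty}
If one of $A,B,C,D$ is empty, then $J\ge0$. If one of $A,B$ and one of $C,D$ are empty, then $J=0$.
\end{property}

Both statements can be read from~(\ref{eq:one}).

Next, fix $E$ and the union $U=ABCD$. For disjoint $S,T\subseteq U$, define
\begin{align*}
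w(S,T)&\triangleq I_h(S;T|E),\\
w^*(S,T)&\triangleq I_h(S;T\,|\,E\cup(U\setminus ST)).
\end{align*}
These functions do not depend on how $U$ is divided into groups. By the chain rule, both are non-decreasing in each argument.

\begin{property}[Lightest pairs]\label{prop:light}
Suppose $J<0$. Among the six pairs of groups, $\{C,D\}$ is the unique minimizer of $w$, and $\{A,B\}$ is the unique minimizer of $w^*$.
\end{property}
\begin{IEEEproof}
By (\ref{eq:one}) and (\ref{eq:two}), $w(C,D)$ is less than $w(A,B)$ and $w(A,C)$. By (\ref{eq:three}) and (\ref{eq:four}), $w^*(A,B)$ is less than $w^*(C,D)$ and $w^*(A,C)$. The symmetries of $J$ give the other comparisons.
\end{IEEEproof}

In particular, at most one of the six inequalities is violated. The next two properties compare a small random set with a large one that is disjoint from it. In both, each element independently joins at most one of the named sets, and $p_S$ is the probability that it joins $S$.

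\begin{property}[Exchange]\label{prop:exchange}
If $\phi$ is a non-decreasing set function and $p_Z>0$, then
\begin{align*}
\Pr[\phi(X)>\phi(Z)]&\le p_X/p_Z,\\
\Pr[\min(\phi(X),\phi(Y))>\phi(Z)]&\le 4p_Xp_Y/p_Z^2.
\end{align*}
\end{property}
\begin{IEEEproof}
Both bounds are trivial when their right sides vanish. Otherwise, let $s=\lfloor p_Z/p_X\rfloor$. Subdivide $Z$ at random so that it contains $s$ disjoint sets, each joined with probability $p_X$. Together with $X$, these sets are exchangeable. If $\phi(X)>\phi(Z)$, then $X$ is the unique maximizer of $\phi$ among them. This has probability at most $1/(s+1)\le p_X/p_Z$.

For the second bound, place inside $Z$ both $s=\lfloor p_Z/(2p_X)\rfloor$ such copies of $X$ and $t=\lfloor p_Z/(2p_Y)\rfloor$ copies of $Y$, all disjoint. The event makes each of $X,Y$ the unique maximizer in its own family. The two families can be permuted separately, so the probability is at most $1/((s+1)(t+1))$.
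\end{IEEEproof}

\begin{property}[Rearrangement]\label{prop:rearrange}
Let $q\ge2$ be an integer. Suppose $p_P\ge(q-1)p_Q$ and $p_X\ge(q-1)p_Y$. Then
\begin{equation}\label{eq:rearrange}
h(EQX)+h(EPY)-h(EPX)-h(EQY)
\end{equation}
is negative with probability at most $2/\sqrt q$.
\end{property}
\begin{IEEEproof}
As before, form disjoint exchangeable sets $Q_1=Q$ and $Q_2,\dots,Q_q\subseteq P$. Similarly form $Y_1=Y$ and $Y_2,\dots,Y_q\subseteq X$. Put $P_u=PQ\setminus Q_u$ and $X_v=XY\setminus Y_v$. Let $R_{uv}$ be the value of (\ref{eq:rearrange}) for $P_u,Q_u,X_v,Y_v$. All entries of the matrix $(R_{uv})$ have the same distribution.

If $u\ne u'$ and $v\ne v'$, then $Q_{u'}\subseteq P_u$ and $Y_{v'}\subseteq X_v$. Submodularity gives
\begin{multline*}
h(EQ_{u'}X_v)+h(EP_uY_{v'})\\
\ge h(EP_uX_v)+h(EQ_{u'}Y_{v'}).
\end{multline*}
Summing over both orders of $u,u'$ and both orders of $v,v'$, we obtain
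\[
R_{uv}+R_{uv'}+R_{u'v}+R_{u'v'}\ge0.
\]
Thus no $2\times2$ submatrix is entirely negative.

We finish with the count of~\cite{KST}. If row $u$ has $d_u$ negative entries, then $\sum_ud_u(d_u-1)\le q(q-1)$. By convexity, the mean $\bar d$ of the $d_u$ satisfies $\bar d(\bar d-1)\le q-1$, so $\bar d\le2\sqrt q$. The fraction of negative entries is therefore always at most $2/\sqrt q$, and we take expectations.
\end{IEEEproof}

We now turn to constructions with many violations.

\begin{proposition}\label{prop:parity}
Let $n\ge4$ and $t\in\{0,1\}$. There is a polymatroid on $\N$ such that, whenever $|E|\equiv t\pmod2$, any four elements outside $E$ violate one of their six inequalities conditioned on $E$.
\end{proposition}
\begin{IEEEproof}
All congruences are modulo $2$. Let $\omega$ assign distinct powers of two to the nonempty sets $S$ with $|S|\equiv t$, and zero to all other sets. Put $\lambda=2\max\omega$ and
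\begin{align*}
F(s)&=s+\sum_{1\le k\le n,\ k\not\equiv t}\min(k,s),\\
h(S)&=\lambda F(|S|)+\omega(S).
\end{align*}
Then $h$ is increasing and $h(\emptyset)=0$. For $1\le k<n$, the difference $2F(k)-F(k-1)-F(k+1)$ is $0$ if $k\equiv t$, and $1$ otherwise. Hence, for distinct $i,j\notin S$,
\[
I_h(i;j|S)=\begin{cases}
\lambda-\omega(S)-\omega(Sij),&|S|\equiv t,\\
\omega(Si)+\omega(Sj),&|S|\not\equiv t.
\end{cases}
\]
So $h$ is a polymatroid. If $|E|\equiv t$, then $F$ contributes nothing to $J(h;i,j,k,l|E)$. This term is the sum of $\omega$ over five of the six sets formed by adding a pair to $E$, minus $\omega(Ekl)$. It is negative when $\{k,l\}$ is the pair with the largest value.
\end{IEEEproof}

For entropic functions we use a distribution on four atoms. Its support is the familiar one from work on large violations~\cite{DFZ11,MC}. Letting one atom become rare is a device used in~\cite{KR} to study conditional information inequalities.

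\begin{proposition}\label{prop:atoms}
For every $\eta>0$ there are binary random variables $Y_1,\dots,Y_4$ whose entropy function $g$ satisfies $J(g;2,3,1,4)<0$ and
\[
I_g(i;k|j)\le\eta\,|J(g;2,3,1,4)|\quad\text{for all } i<j<k.
\]
\end{proposition}
\begin{IEEEproof}
Give probability $(1-\epsilon)/3$ to each of $0000$, $1100$ and $0011$, and probability $\epsilon$ to $1001$. Call the entropy function $g_\epsilon$. The last word agrees with the first three on $\{2,3\}$, $\{1,3\}$ and $\{2,4\}$, respectively. Let $\psi(S)=0$ if $S$ lies in one of these sets, and $\psi(S)=1$ otherwise. As $\epsilon\to0$,
\[
g_\epsilon(S)=g_0(S)+\psi(S)\,\epsilon\log(1/\epsilon)+O(\epsilon).
\]
At $\epsilon=0$ we have $Y_1=Y_2$ and $Y_3=Y_4$, so the Ingleton term and the four informations vanish. Moreover, $J(\psi;2,3,1,4)=2-3=-1$. For $i<j<k$, we have $\psi(j)=0$, $\psi(ijk)=1$ and $\psi(ij)+\psi(jk)=1$, so $I_\psi(i;k|j)=0$. Thus the Ingleton term of $g_\epsilon$ is $-\epsilon\log(1/\epsilon)+O(\epsilon)$, while the four informations are $O(\epsilon)$.
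\end{IEEEproof}

\begin{theorem}\label{thm:original}
For every $n\ge4$ there is an entropic function $h$ on $\N$ with
\[
J(h;j,k,i,l)<0\quad\text{for all } i<j<k<l.
\]
Hence, of the $6\binom n4$ unconditional inequalities on single elements, the largest number that can be violated together is exactly $\binom n4$, for entropic functions as well as for polymatroids.
\end{theorem}
\begin{IEEEproof}
Let $1\le s<t\le n$ and $\eta>0$, and take $Y_1,\dots,Y_4$ from Proposition~\ref{prop:atoms}. Set
\[
X_i=\begin{cases}Y_1,&i<s,\\Y_2,&s\le i<t,\\Y_3,&i=t,\\Y_4,&i>t.\end{cases}
\]
Let $g_{st}$ be the entropy function of these variables, divided by $|J(g;2,3,1,4)|$. Consider $J(g_{st};j,k,i,l)$ for $i<j<k<l$.

If $(j,k)=(s,t)$, the term is $-1$. If $j<s$, then $X_i=X_j$, and (\ref{eq:one}) reduces the term to $I_{g_{st}}(j;l|k)$. If $k>t$, then $X_k=X_l$, and the term is $I_{g_{st}}(i;k|j)$. Each of these informations is either zero or one of those bounded in Proposition~\ref{prop:atoms}. So the term is at most $\eta$ whenever $[j,k]\not\subseteq[s,t]$.

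Now go through the pairs $(s,t)$ in order of non-increasing $t-s$. At each pair, first define
\[
\lambda_{st}=1+\sum\lambda_{s't'}\max_{i<j<k<l}|J(g_{s't'};j,k,i,l)|,
\]
where the sum is over earlier pairs. Then construct $g_{st}$ with $\eta=1/(n^2\lambda_{st})$. Let $h=\sum\lambda_{st}g_{st}$.

Fix $i<j<k<l$. The pair $(j,k)$ and the earlier pairs together contribute at most $-1$ to $J(h;j,k,i,l)$. No later interval contains $[j,k]$, so each later pair contributes at most $1/n^2$. The total is negative.

These finitely many strict inequalities survive if the coefficients of the underlying entropy functions are replaced by nearby positive rationals. Clearing denominators then gives an entropic function. The upper bound $\binom n4$ follows from Property~\ref{prop:light}.
\end{IEEEproof}

{\it Remark:} Every entropic function is a limit of positive multiples of functions $S\mapsto\log[G:\bigcap_{i\in S}G_i]$, where the $G_i$ are subgroups of a finite group $G$~\cite{ChanYeung}. Hence, for each $n$, some finite group has $n$ subgroups of which any four violate an Ingleton inequality.

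Once the variables are grouped, violations become scarcer. Our main result gives the order of magnitude.

\begin{theorem}\label{thm:main}
Let $\pp=(a,b,c,d,e,f)$ with $a,b,c,d>0$, and put
\[
M=\max(a,b,c,d),\qquad\theta=\frac{\min(ab,cd)}{M^2}.
\]
Then
\[
\theta/2304\le\nu(\pp)\le4\theta.
\]
If $\min(e,f)\le M$, then also $\nu^*(\pp)\ge\theta/25600$.
\end{theorem}

The proof is in Section~\ref{sec:main}, and we have not optimized the constants. When all six probabilities are equal, the upper bound is uninformative. That case counts the members of $\Delta$, and it needs the separate argument of Section~\ref{sec:uniform}.

\begin{theorem}\label{thm:uniform}
Let $V_n$ be the largest number of members of $\Delta$ violated by one polymatroid on $n$ elements. Then $V_n/|\Delta|$ converges, and
\[
\frac1{145}\le\lim_{n\to\infty}\frac{V_n}{|\Delta|}\le\frac{47}{294}<\frac16.
\]
The same holds, possibly with a different limit, if only entropic functions are allowed.
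\end{theorem}

Theorem~\ref{thm:main} suggests that merging elements into very unequal groups should remove all violations. Given a partition $G_1,\dots,G_m$ of $\N$, write $G_T=\bigcup_{i\in T}G_i$. The polymatroid $T\mapsto h(G_T)$ on $\{1,\dots,m\}$ is called a \emph{factor} of $h$.

A polymatroid that is invariant under all permutations is a non-negative combination of uniform matroids (see~\cite{ChenYeung}). The next theorem reaches a similar conclusion for a random factor, with no assumption of symmetry.

\begin{theorem}\label{thm:linear}
Let $h$ be any polymatroid and let $q\ge2$ be an integer. Independently, put each element into $G_i$ with probability $p_i$, where $p_1+\dots+p_m=1$ and $p_i\ge qp_{i+1}$ for $i<m$. With probability at least $1-2^{m+1}/\sqrt q$, the factor is a non-negative combination of the functions
\[
T\mapsto\min(k,v_j(T)),\quad 1\le j\le m,\ 1\le k\le2^{j-1},
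\]
where
\[
v_j(T)=|T\cap\{j\}|+\sum_{i\in T,\ i<j}2^{j-1-i}.
\]
Every such combination is linear.
\end{theorem}
\begin{IEEEproof}
Call the factor $g$, and write $L_j=\{j+1,\dots,m\}$. For $1\le k\le2^{j-1}$, let $K$ be the unique subset of $\{1,\dots,j-1\}$ with $v_j(K)=k-1$, and put
\[
\gamma_j(k)=g(Kj)-g(KL_j).
\]
Also put $\gamma_j(2^{j-1}+1)=0$.

List the subsets of $\{1,\dots,m\}$ in binary counting order, with $1$ as the most significant digit. Each step leads from a set $KL_j$ to $Kj$, where $K\subseteq\{1,\dots,j-1\}$. This step raises $v_j$ by one. It does not change $v_l$ for $l<j$. Nor does it change $v_l$ for $l>j$, since $1+\sum_{j<i<l}2^{l-1-i}=2^{l-1-j}$. Induction along the list, followed by summation by parts, gives
\begin{align*}
g(T)&=\sum_{j=1}^m\sum_{k=1}^{v_j(T)}\gamma_j(k)\\
&=\sum_{j=1}^m\sum_{k=1}^{2^{j-1}}\bigl(\gamma_j(k)-\gamma_j(k+1)\bigr)\min(k,v_j(T)).
\end{align*}

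We show that each of the $2^m-1$ coefficients is negative with probability at most $2/\sqrt q$. Note that $p_i\ge(q-1)\sum_{l>i}p_l$. Put $X=G_j$ and $Y=G_{L_j}$.

If $k=2^{j-1}$, the coefficient is $h(EX)-h(EY)$ with $E=G_1\cdots G_{j-1}$. Condition on $E$. By Property~\ref{prop:exchange}, the coefficient is negative with probability at most $1/(q-1)\le2/\sqrt q$.

If $k<2^{j-1}$, the subsets belonging to $k$ and $k+1$ are $K_0\cup\{i+1,\dots,j-1\}$ and $K_0\cup\{i\}$, for some $i<j$ and $K_0\subseteq\{1,\dots,i-1\}$. The coefficient is then (\ref{eq:rearrange}) with $E=G_{K_0}$, $P=G_i$ and $Q=G_{i+1}\cdots G_{j-1}$, so Property~\ref{prop:rearrange} applies. A union bound gives the stated probability.

Finally, take $2^{j-1}$ vectors in a $k$-dimensional space such that any $k$ are independent. Columns of a Vandermonde matrix over a field with at least $2^{m-1}$ elements will do. Distribute them so that element $i$ receives $v_j(\{i\})$ vectors. The resulting subspaces have rank function $\min(k,v_j(T))$.
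\end{IEEEproof}

\begin{corollary}\label{cor:merge}
For $m\ge4$, let $n_0(m)$ be the least $n$ such that every polymatroid on $n$ or more elements has a linear factor with $m$ nonempty groups. Then
\[
2m-3\le n_0(m)\le4^{m(m+2)},
\]
and $n_0(4)=5$.
\end{corollary}
\begin{IEEEproof}
Take $q=4^{m+2}$, $n\ge q^m$, and $p_i$ proportional to $q^{-i}$. The factor is linear with probability at least $1/2$. Since $np_m\ge q/2$, some group is empty with probability at most $m\exp(-q/2)<1/2$. This proves the upper bound.

If $m\le n\le2m-4$, then at least four of the groups are singletons. So the function of Theorem~\ref{thm:original} has no linear factor with $m$ nonempty groups.

It remains to treat $m=4$ and $n=5$, since larger ground sets can first be merged to five elements. A polymatroid on four elements that satisfies its six Ingleton inequalities is linear~\cite{HRSV}. Define $w,w^*$ with $E=\emptyset$ and $U=\N$. For a triple $T$, let $\mu(T)$ be the least value of $w$ on a pair of its elements.

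Each of the ten factors merges a pair $\{i,j\}$ and leaves a triple $T$. Suppose it has a violation with $C=\{i,j\}$ and $D=\{k\}$. By Property~\ref{prop:light},
\[
\max(w(i,k),w(j,k))\le w(ij,k)<\mu(T).
\]
Thus $T$ is the unique maximizer of $\mu$ among the triples containing $k$. Fix a triple $T_0$ that maximizes $\mu$ overall. If $k\in T_0$, then $T=T_0$, and each of the other two values of $k$ allows at most one $T$. So at most three factors have a violation with the merged pair as $C$ or $D$. The same argument with $w^*$ gives at most three with the merged pair as $A$ or $B$. At least four factors are therefore linear.
\end{IEEEproof}

Deleting elements and conditioning cannot replace merging, already for $m=5$. In the polymatroid of Proposition~\ref{prop:parity}, any five elements conditioned on any disjoint set $E$ contain a violation. If $|E|$ has the wrong parity, we condition on one of the five as well.

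\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We treat the upper bound first, and then the two lower bounds.

\subsection{Upper bound}

Condition on $E$ and $U=ABCD$, which fixes $w$ and $w^*$. The elements of $U$ join the four groups independently, with probabilities proportional to $a,b,c,d$. Conditioning on some groups preserves this description for the others.

We will use only Property~\ref{prop:light} and the monotonicity of $w$ and $w^*$. These facts are symmetric in $A,B$ and in $C,D$. They are also unchanged when $(A,B,w^*)$ is interchanged with $(C,D,w)$. So we may assume $M=d$.

First, condition on $C$ and let $\phi=w(C,\cdot)$. A violation implies $\min(\phi(A),\phi(B))>\phi(D)$. By Property~\ref{prop:exchange},
\begin{equation}\label{eq:up1}
\Pr[J<0]\le4ab/d^2.
\end{equation}

Second, a violation implies both of the events
\begin{align*}
\mathcal U&:\quad w(C,B)>w(C,D),\\
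\mathcal V&:\quad w^*(A,C)>w^*(A,B).
\end{align*}
Condition on $A$ and $C$. Then $B$ is a random subset of a fixed set, $D$ is its complement there, and $w^*(A,C)$ is constant. The event $\mathcal U$ is increasing in $B$, while $\mathcal V$ is decreasing. This is the situation in the classical bound for set families in which no two members are disjoint and no two cover the ground set (see~\cite{Anderson}). As there, we apply Lemma~\ref{lem:harris}. With Property~\ref{prop:exchange}, it gives
\[
\Pr[\mathcal U\cap\mathcal V\mid A,C]\le\frac bd\,\Pr[\mathcal V\mid A,C].
\]
Conditioning on $A$ alone and applying Property~\ref{prop:exchange} to $w^*(A,\cdot)$, we get $\Pr[\mathcal V]\le c/b$. Hence
\begin{equation}\label{eq:up2}
\Pr[J<0]\le\frac bd\cdot\frac cb=\frac{cd}{d^2}.
\end{equation}
Together, (\ref{eq:up1}) and (\ref{eq:up2}) give $\nu(\pp)\le4\theta$.

\subsection{Lower bound for polymatroids}

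The following lemma lets us ignore the outcomes in which the Ingleton term vanishes.

\begin{lemma}\label{lem:amplify}
For a polymatroid $g$, let $p_-=\Pr[J<0]$ and $p_*=\Pr[J\ne0]$, and suppose $p_*>0$. Then $\nu(\pp)\ge p_-/p_*$. If $g$ is entropic, then $\nu^*(\pp)\ge p_-/p_*$.
\end{lemma}
\begin{IEEEproof}
Take copies $g_1,\dots,g_t$ of $g$ on disjoint ground sets $\N_1,\dots,\N_t$, and let
\[
h(S)=\sum_{j=1}^tL^jg_j(S\cap\N_j)
\]
for a positive integer $L$. This is a polymatroid, and it is entropic if $g$ is. Its Ingleton term is $\sum_jL^jJ_j$, where the $J_j$ are independent copies of the term of $g$. That term takes finitely many values. So, for large $L$, the sum has the sign of the last nonzero $J_j$. It is then negative with probability $(p_-/p_*)(1-(1-p_*)^t)$. Let $t\to\infty$.
\end{IEEEproof}

By Property~\ref{prop:empty}, a nonzero term needs $A,B$ both nonempty or $C,D$ both nonempty. Thus, if $g$ has $n$ elements,
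\begin{equation}\label{eq:nonzero}
p_*\le n(n-1)(ab+cd).
\end{equation}
We also note that $abcd/(ab+cd)\ge\min(ab,cd)/2$.

Put $\sigma=a+b+c+d$, $k=\lfloor1/\sigma\rfloor$ and $n=k+3$. The four groups are all singletons with probability
\[
\beta=n(n-1)(k+1)k\,abcd\,(1-\sigma)^{k-1},
\]
where $0^0=1$. One parity $t$ of $|E|$ accounts for at least half of this probability. Let $g$ be the polymatroid of Proposition~\ref{prop:parity} for that parity.

Given $E$ and the four elements, their $24$ assignments to the groups are equally likely, and four of them give a violation. Hence $p_-\ge\beta/12$. Now $k(k+1)\ge1/(2\sigma^2)$ and
\[
(1-\sigma)^{k-1}\ge(1-1/k)^{k-1}\ge1/3.
\]
By (\ref{eq:nonzero}), Lemma~\ref{lem:amplify} and $\sigma\le4M$,
\[
\nu(\pp)\ge\frac{\min(ab,cd)}{144\sigma^2}\ge\frac{\theta}{2304}.
\]

\subsection{Lower bound for entropic functions}

Put $\tau=\sigma+\min(e,f)\le5M$ and $k=\lceil1/(8\tau)\rceil$. Start from four binary variables that violate an Ingleton inequality, as in Proposition~\ref{prop:atoms}. Replace each by a class of $k$ variables as follows.
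\begin{itemize}
\item If $e\le f$, use $k$ identical copies.
\item If $e>f$, use $k$ bits chosen uniformly subject to their sum modulo $2$ being the variable. Use fresh randomness for each class.
\end{itemize}

Suppose that exactly one member of each class lies in $ABCD$, and that these members are assigned to the groups in one of the four violating orders. Suppose also that all other members are left out in the first case, or lie in $E$ in the second. Then the Ingleton term equals that of the original variables. In the second case, this is because the bits in $E$ are jointly independent of the four variables, and given these bits, each remaining bit is equivalent to its variable. Therefore
\[
p_-\ge4k^4abcd\,(1-\tau)^{4(k-1)}\ge2k^4abcd,
\]
since $4(k-1)\tau\le1/2$. Using (\ref{eq:nonzero}) with $n=4k$, and Lemma~\ref{lem:amplify},
\[
\nu^*(\pp)\ge\frac{k^2\min(ab,cd)}{16}\ge\frac{\min(ab,cd)}{1024\tau^2}\ge\frac{\theta}{25600}.
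\]
This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:uniform}}\label{sec:uniform}

Let all entries of $\pp$ be $1/6$. By Property~\ref{prop:empty}, a polymatroid violates exactly $(6^n/4)\Pr[J<0]$ members of $\Delta$. Adding an element of rank zero does not change the probability. So its maximum is non-decreasing in $n$, and $V_n/|\Delta|\to\nu(\pp)$. In the same way, the entropic limit is $\nu^*(\pp)\le\nu(\pp)$.

\subsection{Lower bound}

Take four random variables that violate an Ingleton inequality. Of their $6^4$ assignments, four give a violation. The number that make both $A$ and $B$ nonempty is $6^4-2\cdot5^4+4^4=302$, and the same holds for $C$ and $D$. Hence at most $2\cdot302-24=580$ assignments give a nonzero term. By Lemma~\ref{lem:amplify}, $\nu^*(\pp)\ge4/580=1/145$.

\subsection{Upper bound}

Fix a polymatroid and let $\rho=\Pr[J<0]$. Call the four groups $G_1,\dots,G_4$. They are exchangeable, so their six inequalities are violated on disjoint events, each of probability $\rho$.

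Condition on $E$, $G_1$, $G_2$ and $R=G_3G_4$. Then $G_3$ is a uniform subset of $R$. Four of the six inequalities \emph{separate} $G_1$ from $G_2$, meaning that exactly one of these groups occurs as $A$ or $B$. Let $x$ be the conditional probability that one of these four is violated. Let $y$ be the conditional probability that one of the other two is violated. Then
\begin{equation}\label{eq:means}
\Ex x=4\rho,\qquad\Ex y=2\rho.
\end{equation}

For $i\in\{1,2\}$, put $i'=3-i$. Let $u_i$ and $v_i$ be the conditional probabilities of the events
\begin{align*}
w(G_i,G_4)&<\min\bigl(w(G_i,G_3),\,w(G_i,G_{i'})\bigr),\\
w^*(G_{i'},G_3)&<\min\bigl(w^*(G_{i'},G_4),\,w^*(G_{i'},G_i)\bigr),
\end{align*}
respectively, and let $r_i=u_i+v_i$. Each event picks out a unique minimizer among three exchangeable groups, so $\Ex r_i\le2/3$. The conditional symmetry of $G_3,G_4$ gives $r_i\le1$. We now prove three estimates.

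First, the $w$ event is increasing in $G_3$, and the $w^*$ event is decreasing. A violation with $(A,B,C,D)=(G_3,G_{i'},G_4,G_i)$ implies both. By Lemma~\ref{lem:harris}, its conditional probability is at most $u_iv_i\le r_i^2/4$. Allowing for the interchange of $G_3$ and $G_4$,
\begin{equation}\label{eq:x1}
x\le(r_1^2+r_2^2)/2.
\end{equation}

Second, a violation with $\{C,D\}=\{G_1,G_2\}$ makes $G_{i'}$ the unique minimizer of $w(G_i,\cdot)$. Its conditional probability is therefore at most $1-2u_i$. Likewise, a violation with $\{A,B\}=\{G_1,G_2\}$ has conditional probability at most $1-2v_i$. Thus
\begin{equation}\label{eq:y}
y\le\min(1,\,2-2r_i),\qquad i=1,2.
\end{equation}

Third, we claim that
\begin{equation}\label{eq:x2}
x\le7/8.
\end{equation}
If $R$ is empty, then $x=0$. Otherwise fix $z\in R$. For each of the four functions $\phi=w(G_i,\cdot)$ and $\phi=w^*(G_i,\cdot)$, with $i=1,2$, consider the event
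\[
\phi(G_3)>\phi(G_4),\ \text{ or }\ \phi(G_3)=\phi(G_4)\text{ and }z\in G_3.
\]
It is increasing in $G_3$. Interchanging $G_3$ and $G_4$ turns it into its complement, so it has probability $1/2$. By Lemma~\ref{lem:harris}, all four events hold with probability at least $1/16$, and all four fail with probability at least $1/16$. By Property~\ref{prop:light}, a separating violation makes one of them hold and another fail. This proves~(\ref{eq:x2}).

The three estimates imply
\begin{equation}\label{eq:point}
12(r_1+r_2)-24x\ge r_1+r_2+y-1.
\end{equation}
To see this, assume $r_1\ge r_2$. By (\ref{eq:y}), the right side is at most $r_2+\min(r_1,1-r_1)$, which is at most $1$. If $r_2\ge11/12$, then by (\ref{eq:x2}) the left side is at least $22-21=1$. If $r_2<11/12$, then by (\ref{eq:x1}) the left side is at least
\[
12r_1(1-r_1)+12r_2(1-r_2)\ge\min(r_1,1-r_1)+r_2.
\]

Finally, take expectations in (\ref{eq:point}) and use (\ref{eq:means}). This gives
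\[
98\rho\le11\,\Ex(r_1+r_2)+1\le47/3.
\]
Hence $\rho\le47/294$, and Theorem~\ref{thm:uniform} is proved.

\section{Conclusion}

No member of the minimal set of Ingleton inequalities is redundant, yet the basic inequalities limit how many members can fail together. For independently chosen groups, the largest probability of violation is of order $\min(ab,cd)/\max(a,b,c,d)^2$. A family of random variables can violate Ingleton's inequality on every four of its members. If the family is large enough, however, it can always be merged into $m$ groups whose entropy function is linear.

Three problems remain open. They are to find the exact limit in Theorem~\ref{thm:uniform}, to find the growth rate of $n_0(m)$, and to decide whether the entropic bound in Theorem~\ref{thm:main} needs the assumption $\min(e,f)\le M$.

\end{document}
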